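# A Short Proof That Minimum "Norm" Neural Networks Are Splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parhi and Nowak showed that minimum "norm" interpolation by a sufficiently wide two-layer network is equivalent to minimizing the generalized total variation $\|Lf\|_{\mathcal M}$ over all interpolants. Their proof rests on a representer theorem for the native Banach space of $L$. We give a short proof that uses neither that theorem nor any topology on the native space. The optimal network cost is a seminorm of the data vector, and a supporting functional of this seminorm bounds $\|Lf\|_{\mathcal M}$ from below. The equality of optimal values then holds even when sampling is not weak\*-continuous.

**Key words.** splines, neural networks, inverse problems, duality

**AMS subject classifications.** 41A15, 46E27, 47A52, 68T05

## 1. Introduction

A wide neural network can fit a data set in many ways, so it matters which interpolant a penalty on the weights selects. For univariate ReLU networks, Savarese et al. [12] related the answer to linear splines. Parhi and Nowak [9, Theorem 4.4] extended this to activations that are Green's functions of an operator $L$. Given $M$ data points, $M-\dim\ker L$ neurons suffice to minimize $\|Lf\|_{\mathcal M}$ over the whole native space of $L$.

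The proof in [9] computes the cost of an infinite-width network and then invokes the representer theorem of Unser, Fageot, and Ward [14]. The later version [10] replaces the first step by applying $L$ to a finite network, but still needs [14]. Most of the work lies in that theorem. Its proof constructs a stable right inverse of $L$, makes the native space a Banach space, identifies a predual, and applies the Banach–Alaoglu and Krein–Milman theorems. Flinth and Weiss [7] replace Krein–Milman by discretization, keeping the Banach structure and the inverse. The general representer theorems of [1, 2] need the extreme points of the regularizer's unit ball, and an infinite-dimensional compactness argument for existence. The recent framework of Ongie and Parhi [8] also works in a dual Banach space.

Our observation is that these constructions are unnecessary if one dualizes the *network* problem, which can be done in $\mathbb R^M$. The dual vector defines a finite difference operator whose Peano kernel is automatically bounded by one. No inverse of $L$ has to be constructed or estimated. The proof consists of linear dependence, the Hahn–Banach theorem in $\mathbb R^M$, one division of Fourier transforms, and compactness in Euclidean space.

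The individual tools are classical. Duality with Peano kernels was used for $L=D^k$ by de Boor [4]. Our seminorm is an atomic gauge in the sense of [3], and related dual problems appear in [5, 7]. The pruning step is Carathéodory's argument, applied to $\ell^1$ regularization in [11]. The projection in section 3 appears in [7]. The perturbation argument for extreme points is that of Fisher and Jerome [6] and of [14]. Our contribution is the route that makes these tools sufficient for a general $L$.

Section 2 fixes the setting, and section 3 shows how to prune a network. Section 4 completes the proof. The remaining sections are supplementary: section 5 checks existence of minimizers for the usual operators, and section 6 shows why the hypotheses are needed.

## 2. Operators, Splines, and the Inverse Problem

**2.1. Preliminaries.** Let $\mathcal S'(\mathbb R)$ denote the real tempered distributions, and $\mathcal M(\mathbb R)$ the finite signed measures with total variation norm $\|\cdot\|_{\mathcal M}$. We write $\hat f(\omega)=\int f(x)e^{-i\omega x}\,dx$ and $Rf(x)=f(-x)$.

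As in [9, section 5], $L$ is a convolution operator. Precisely, there is a smooth function $H$ with $H(-\omega)=\overline{H(\omega)}$ such that, for $f,u\in\mathcal S'(\mathbb R)$,

$$Lf=u\quad\Longleftrightarrow\quad H\hat f=\hat u\ \text{ as distributions on }\mathbb R.\tag{2.1}$$

Every continuous translation-invariant operator on $\mathcal S'(\mathbb R)$ has this form [13, Chapter VII]. We do not restrict the growth of $H$, so $L$ may also be defined only on a subspace of $\mathcal S'(\mathbb R)$.

**Definition 2.1** (cf. [9, Definitions 2.1 and 3.4]). The operator $L$ is *neural-network-admissible* if

- it has a Green's function $\sigma:\mathbb R\to\mathbb R$, that is, $L\sigma=\delta$;
- $N_0:=\dim\ker L$ is finite;
- $LR=\alpha RL$ for some constant $\alpha$.

Since $R^2=I$, necessarily $\alpha=\pm1$. An *$L$-spline with $K$ knots* is a function $f$ such that $Lf$ is a linear combination of $K$ Dirac masses.

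**Fact 2.2.** If $H$ vanishes to order at least $k$ at $\xi$, then by (2.1) the real and imaginary parts of $x^je^{i\xi x}$ lie in $\ker L$ for $j<k$. Hence $H$ has finitely many zeros, each of finite order. Every element of $\ker L$ has its Fourier transform supported on these zeros, and is therefore smooth.

To interpolate with distributions we must specify their point values. Fix an even, nonnegative $\rho\in C_c^\infty(\mathbb R)$ of integral one, put $\rho_\varepsilon=\varepsilon^{-1}\rho(\cdot/\varepsilon)$, and set

$$f(x)=\lim_{\varepsilon\to0}(f*\rho_\varepsilon)(x)\tag{2.2}$$

whenever the limit exists. This gives the usual value at a point of continuity and the midpoint at a jump. We take $\sigma$ to be locally bounded, as in [14], and to satisfy (2.2) everywhere. Every continuous Green's function qualifies.

**2.2. The Continuous-Domain Problem.** Fix a neural-network-admissible $L$, distinct points $x_1,\dots,x_M$, and data $y\in\mathbb R^M$. Write $\nu(f)=(f(x_1),\dots,f(x_M))$ when these values exist. The native space is $\mathcal M_L(\mathbb R)=\{f\in\mathcal S'(\mathbb R):Lf\in\mathcal M(\mathbb R)\}$, and the inverse problem is

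$$\inf_{f\in\mathcal M_L(\mathbb R)}\|Lf\|_{\mathcal M}\quad\text{s.t.}\quad\nu(f)=y.\tag{2.3}$$

Put

$$E:=\nu(\ker L)^\perp\subset\mathbb R^M,\qquad d:=\dim E.$$

**Remark 2.3.** The theorem of [9] is deduced from [14, Theorems 1 and 2], and so inherits their two hypotheses:

- **(H1)** $\nu$ is injective on $\ker L$;
- **(H2)** $\nu$ is weak\*-continuous.

We use (H1) only to evaluate $d=M-N_0$. We use (H2) only as one sufficient condition for the infima to be attained.

## 3. Neural Networks and Pruning

A *network of width $N$* is a function

$$\varphi_\theta(x)=\sum_{n=1}^N v_n\sigma(w_nx+b_n)+c(x),\qquad v_n,b_n\in\mathbb R,\quad |w_n|=1,\quad c\in\ker L,$$

and its *cost* is $\|v\|_1$. The training problem is

$$\inf_\theta\|v\|_1\quad\text{s.t.}\quad\nu(\varphi_\theta)=y.\tag{3.1}$$

Reflected neurons are redundant. Indeed, $LR\sigma=\alpha\delta$, so $R\sigma-\alpha\sigma\in\ker L$. Thus $\sigma(-x+b)$ equals $\alpha\sigma(x-b)$ plus an element of $\ker L$, and by (2.2) this holds at every point. We may therefore take all $w_n=1$ without changing the function or its cost. Then

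$$L\varphi_\theta=\sum_n v_n\delta(\cdot+b_n),\qquad\text{so}\qquad\|L\varphi_\theta\|_{\mathcal M}\le\|v\|_1.\tag{3.2}$$

Let $Q$ be the orthogonal projection onto $E$, and put

$$g(b):=Q\,\nu(\sigma(\cdot+b)),\qquad A:=g(\mathbb R)\cup\{0\}\subset E.$$

Given $v$ and $b$, some $c\in\ker L$ makes the network interpolate if and only if

$$\sum_n v_n\,g(b_n)=Qy.\tag{3.3}$$

**Lemma 3.1.** *Every interpolating network can be replaced by an interpolating network of width at most $d$ and no greater cost.*

*Proof.* Delete the neurons with $v_n=0$. If more than $d$ remain, there is a nontrivial relation $\sum_n a_nv_ng(b_n)=0$ in $E$. Choose its sign so that $\sum_n a_n|v_n|\ge0$. Some $a_n$ is then positive, so we may scale to get $\max_n a_n=1$. The weights $(1-a_n)v_n$ satisfy (3.3), have cost $\sum_n(1-a_n)|v_n|\le\|v\|_1$, and include a zero. Repeat until at most $d$ neurons remain. ∎

## 4. Equivalence of Neural Networks and Splines

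For $\lambda\in\mathbb R^M$ define

$$\Lambda f:=\sum_{m=1}^M\lambda_mf(\cdot+x_m),\qquad B_\lambda:=\Lambda\sigma.$$

Thus $B_\lambda(b)=\lambda\cdot\nu(\sigma(\cdot+b))$ is the value of $\lambda$ on the samples of one neuron. The next lemma extends a bound on single neurons to the whole native space.

**Lemma 4.1.** *Let $\lambda\in E$ satisfy $|B_\lambda|\le1$. Then $|\lambda\cdot\nu(f)|\le\|Lf\|_{\mathcal M}$ for every $f\in\mathcal M_L(\mathbb R)$ whose samples exist.*

*Proof.* The operator $\Lambda$ multiplies Fourier transforms by $P(\omega)=\sum_m\lambda_me^{i\omega x_m}$. If $H$ has a zero of order $k$ at $\xi$, then Fact 2.2 and $\lambda\in E$ give

$$P^{(j)}(\xi)=i^j\sum_m\lambda_mx_m^je^{i\xi x_m}=0,\qquad j<k.$$

Hence $P=GH$ for a smooth function $G$. With $\mu=Lf$, (2.1) gives

$$\widehat{\Lambda f}=GH\hat f=G\hat\mu,\qquad\widehat{B_\lambda}=GH\hat\sigma=G.\tag{4.1}$$

It follows that $\Lambda f=B_\lambda*\mu$. To check this, let $\psi\in C_c^\infty(\mathbb R)$. Since $B_\lambda$ is bounded and $\mu$ is finite, Fubini's theorem gives

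$$\langle B_\lambda*\mu,\hat\psi\rangle=\int\langle B_\lambda(\cdot-t),\hat\psi\rangle\,d\mu(t)=\iint e^{-i\omega t}G(\omega)\psi(\omega)\,d\omega\,d\mu(t)=\langle\Lambda f,\hat\psi\rangle,$$

and such $\hat\psi$ are dense in the Schwartz space. Consequently

$$\Big|\sum_m\lambda_m(f*\rho_\varepsilon)(x_m)\Big|=|(B_\lambda*\mu*\rho_\varepsilon)(0)|\le\|\mu\|_{\mathcal M}.$$

Let $\varepsilon\to0$. ∎

**Theorem 4.2.** *Let $L$ be neural-network-admissible and let $N\ge d$. Under (H1), this condition reads $N\ge M-N_0$.*

1. *Problems (3.1) and (2.3) have the same finite optimal value. Every optimal network is an $L$-spline that solves (2.3).*
2. *If $A$ is compact, and in particular under (H2), both infima are attained by an $L$-spline with at most $d$ knots.*
3. *Every extreme point of the solution set of (2.3) is an $L$-spline with at most $d$ knots, and is realized by an optimal network.*

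*Proof.* (1) The sample vectors of networks of arbitrary width form a subspace of $\mathbb R^M$. If $\lambda$ is orthogonal to this subspace, then $B_\lambda=0$. Applying $L$ gives $\sum_m\lambda_m\delta(\cdot+x_m)=0$, so $\lambda=0$. The subspace is therefore all of $\mathbb R^M$, and

$$p(z):=\inf\{\|v\|_1:\ \varphi_\theta\text{ is a network of any width with }\nu(\varphi_\theta)=z\}$$

is finite for every $z\in\mathbb R^M$. Networks can be added and scaled, so $p$ is a seminorm. By Lemma 3.1, padding with zero neurons if necessary, the value of (3.1) is $p(y)$.

By the Hahn–Banach theorem in $\mathbb R^M$, there is a $\lambda$ with

$$\lambda\cdot y=p(y),\qquad|\lambda\cdot z|\le p(z)\quad\text{for all }z.$$

Elements of $\ker L$ cost nothing, so $\lambda\in E$. A single neuron $\sigma(\cdot+b)$ costs one, so $|B_\lambda|\le1$. By Lemma 4.1, every $f$ feasible for (2.3) satisfies

$$p(y)=\lambda\cdot\nu(f)\le\|Lf\|_{\mathcal M}.$$

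The opposite inequality between the optimal values, and the assertion about optimal networks, follow from (3.2).

(2) Consider the tuples $(v,z_1,\dots,z_d)\in\mathbb R^d\times A^d$ with $\sum_nv_nz_n=Qy$ and $\|v\|_1\le p(y)+1$. They form a compact set. By Lemma 3.1 this set is nonempty, and the minimum of $\|v\|_1$ on it is at most $p(y)$. Take a minimizer, delete the terms with $z_n=0$, and write the others as $z_n=g(b_n)$. By (3.3) we obtain an optimal network with at most $d$ neurons. By part (1) it also solves (2.3).

It remains to see that (H2) makes $A$ compact. Hypothesis (H2) says that each component of $\nu$ belongs to the predual defined in [14], that is, it has the form

$$f\mapsto\int h\,d(Lf)+\sum_{j=1}^{N_0}\beta_j\phi_j(f),\qquad h\in C_0(\mathbb R),$$

where the functionals $\phi_j$ are biorthogonal to a basis of $\ker L$. For $\lambda\in E$, the functional $\lambda\cdot\nu$ vanishes on $\ker L$, so its coefficients $\beta_j$ vanish:

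$$\lambda\cdot\nu(f)=\int h_\lambda\,d(Lf),\qquad h_\lambda\in C_0(\mathbb R).\tag{4.2}$$

Hence $\lambda\cdot g(b)=B_\lambda(b)=h_\lambda(-b)$ for all $\lambda\in E$. So $g$ is continuous and vanishes at infinity, and $A$ is compact.

(3) Let $f$ solve (2.3), and suppose the support of $\mu=Lf$ contains more than $d$ points. Choose disjoint bounded intervals $I_0,\dots,I_d$ on which the restrictions $\mu_k$ of $\mu$ are nonzero. Each $\mu_k$ has compact support, so $f_k=\sigma*\mu_k$ is a tempered distribution with $Lf_k=\mu_k$. Its samples exist by (2.2) and dominated convergence.

The $d+1$ vectors $Q\nu(f_k)$ are linearly dependent. Hence there are $a_k\in[-1,1]$, not all zero, and $c\in\ker L$ such that $u=\sum_ka_kf_k+c$ satisfies $\nu(u)=0$. We have $Lu\ne0$ and

$$\|L(f\pm u)\|_{\mathcal M}=\|\mu\|_{\mathcal M}\pm\sum_ka_k\|\mu_k\|_{\mathcal M}.$$

Optimality of $f$ forces the last sum to vanish. Thus $f$ is the midpoint of the distinct solutions $f\pm u$, and is not extreme.

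An extreme point therefore has $Lf=\sum_{n=1}^Kv_n\delta(\cdot+b_n)$ with $K\le d$ and distinct $b_n$. Then $f-\sum_nv_n\sigma(\cdot+b_n)\in\ker L$, so $f$ is a network of cost $\|Lf\|_{\mathcal M}=p(y)$. ∎

**Remark 4.3.** Under (H1) and (H2), Theorem 4.2 is Theorem 4.4 of [9], where "minimal knot" means at most $M-N_0$ knots. The assertion there that the solutions are minimal knot splines refers to extreme points, as in its proof. It is false for arbitrary solutions (section 6).

**Remark 4.4.** The same proof covers the general weak\*-continuous measurements of [9, Remark 4.6], for feasible $y$. It also covers the convolution operators of [14] whose frequency response is not smooth, such as fractional derivatives. In those settings (H2) is a standing hypothesis, and Lemma 4.1 is immediate from (4.2).

The only other change is at the start of part (1). By (4.2), a vector orthogonal to the measurements of all networks is orthogonal to $\nu(\mathcal M_L(\mathbb R))$. So $p$ is finite on that subspace, and we apply Hahn–Banach there.

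Reflection symmetry was used only to remove the weights $w_n=-1$. Without it, the theorem holds for networks with all $w_n=1$. This is the relevant version for $D^\gamma$ with noninteger $\gamma$, whose frequency response is neither even nor odd.

## 5. Operators for Which Minimizers Exist

For the usual operators of the form (2.1), there is no need to verify (H2).

**Proposition 5.1.** *The set $A$ is compact in each of the following cases:*

- *(a) $1/H$ is integrable outside a bounded interval;*
- *(b) $\alpha=1$;*
- *(c) $L$ is a multiple of $D$.*

*Proof.* (a) Let $\lambda\in E$. The derivation of (4.1) did not use the bound on $B_\lambda$, so $\widehat{B_\lambda}=P/H$ is smooth and integrable. The Riemann–Lebesgue lemma and (2.2) give $\lambda\cdot g=B_\lambda\in C_0(\mathbb R)$. Hence $g$ is continuous and vanishes at infinity.

(b) Here $H$ is even, and hence real. By Fact 2.2 it has a constant sign $s=\pm1$ outside a bounded interval. Choose an even $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$ that equals one near the closure of this interval. The nonnegative function $k=s(1-\chi)/H=s(1-\chi)\hat\sigma$ is the Fourier transform of a function $u$ that differs from $s\sigma$ by a smooth function. Since $u$ is locally bounded,

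$$\frac1{2\pi}\int k(\omega)\,\hat\rho(\varepsilon\omega)^2\,d\omega=(u*\rho_\varepsilon*\rho_\varepsilon)(0)$$

stays bounded as $\varepsilon\to0$. Fatou's lemma shows that $k$ is integrable, and (a) applies.

(c) Here $\sigma$ is a step function with one jump, so $g$ takes finitely many values. ∎

**Remark 5.2.** Cases (a) and (c) cover all admissible differential operators, and hence the polynomial and exponential splines. Case (a) also covers the sigmoid $1/(1+e^{-x})$, with $H(\omega)=i\sinh(\pi\omega)/\pi$, and the Gaussian $e^{-x^2}$, with $H(\omega)=e^{\omega^2/4}/\sqrt\pi$.

## 6. Discussion of the Hypotheses

Three examples show that the qualifications in Theorem 4.2 cannot be dropped.

*The width $M-N_0$ requires (H1).* Let $L=D^2+I$, with data $(0,1)$ and $(\pi,1)$. Then $M-N_0=0$. Every $c\in\ker L$ satisfies $c(\pi)=-c(0)$, so no network of width zero interpolates. Here $d=1$.

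*A solution need not be a spline.* Let $L=D^2$, with data $(\pm1,1)$ and $(\pm2,3)$. The outer chords have slopes $-2$ and $2$, so every interpolant has $\|D^2f\|_{\mathcal M}\ge4$. The function equal to $x^2$ on $[-1,1]$ and to $2|x|-1$ elsewhere attains this bound, and it is not a linear spline.

*Attainment requires a hypothesis when $\alpha=-1$.* Let

$$\sigma(x)=\tfrac12\operatorname{sgn}(x)\big(1+e^{-|x|}\big),\qquad H(\omega)=\frac{i\omega(1+\omega^2)}{1+2\omega^2}.$$

This operator is admissible, and its kernel consists of the constants. For the data $(0,0)$ and $(1,1)$, interpolation amounts to $\sum_nv_n\Delta(b_n)=1$, where $\Delta(b)=\sigma(1+b)-\sigma(b)$. On $(-1,0)$ we have $\Delta(b)=1+(e^{-1-b}+e^{b})/2$, and elsewhere $|\Delta|<1$. Thus $\sup|\Delta|=(3+e^{-1})/2$ is not attained. The optimal cost is $2/(3+e^{-1})$, and no network achieves it.

## 7. Conclusions and Future Work

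The equivalence between minimum "norm" networks and $L$-splines can be proved in the space of the data. Linear dependence bounds the width, and a single vector $\lambda\in\mathbb R^M$ shows that no function in the native space does better than a network. Weak\* continuity matters only for attainment, and can be dispensed with there when $L$ is even or differential. It would be interesting to extend Lemma 4.1 to general nonsmooth frequency responses without assuming (H2).
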